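# Worst-Case Regret of Coin-Flip Exploration with Nonlinear Counting Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based Online Preference Optimization (COPO) motivates its bonus by an $\tilde O(\sqrt T)$ regret bound for an upper confidence bound (UCB) term. It then estimates that term by fitting a nonlinear head to random coin flips. We determine how much of the guarantee survives this substitution. We assume linear rewards, a warm start containing every prompt-response pair, and exact least squares averaged over all label draws. The head is any closed, scale-invariant class that contains the linear functions and spans $D$ dimensions.

In the worst case over instances, heads and KL coefficients, the optimal regret exponent is $1$ for $\pm1$ coins ($D\ge4$) and $D/(D+2)$ for Gaussian labels ($D\ge3$). For $D\ge8$, no fixed law of independent, centered, finite-variance labels beats the exponent $3/4$, and sparse coins attain it. The lower bounds use a small KL coefficient and hold under every monotone recalibration of the bonus. We also prove linear regret with $\pm1$ coins for bias-free one-hidden-layer ReLU networks of every width $k\ge2$. Gaussian labels together with a linear skip connection restore the $\tilde O(\sqrt T)$ rate.

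## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) must decide which responses are worth comparing. For linear rewards, an elliptical UCB term answers this question. COPO (Bai et al., 2025) interprets the term as an inverse square-root count and estimates it with a Coin Flipping Network (CFN; Lobel et al., 2023). Each visit receives a random label, a small head is fitted to the labels, and the root mean square of its output is the bonus.

The estimate is exact for a lookup table and for a linear head. One advantage that Bai et al. cite for CFN is that the architecture may be chosen freely. Their regret analysis, however, concerns the exact UCB term. One might hope to extend it to every head that can represent the linear solution, perhaps after enlarging the bonus or changing the label distribution.

In this paper, we show that this extension is impossible and find the rates that replace $\sqrt T$. A nonlinear head may have to choose which part of the noise to fit, and it can consistently choose a part unrelated to the reward. A response tried once can then look more familiar than a response tried $T$ times. Rescaling the bonus cannot repair this ordering.

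Our contributions, in the model of Section 2, are the following.

(i) For small KL coefficients, we prove regret lower bounds for $\pm1$ labels, for Gaussian labels, and for every fixed centered label law of finite variance. A single family of instances with a one-dimensional reward gives all three.

(ii) We prove upper bounds with the same exponents for all KL coefficients, and give a condition on the head that recovers $\tilde O(\sqrt T)$.

(iii) We exhibit the failure in bias-free ReLU networks with finitely many coins, and in a convex norm-constrained head.

| Labels | Head dimension | Worst-case regret exponent under the best tuning |
|---|---|---|
| $\pm1$ coins | $D\ge4$ | $1$ |
| Gaussian | $D\ge3$ | $D/(D+2)$ |
| Best fixed label law | $D\ge8$ | $3/4$ |
| Gaussian, with a linear skip connection | any $D$ | at most $1/2$ |

## 2 Preliminaries

**Preference Model.** Let $\mathcal S$ be a finite set of prompt-response pairs $s=(x,y)$. The reward is $r^\star(s)=\langle\theta^\star,\phi(s)\rangle$, where $\phi(s)\in\mathbb R^d$, $\|\phi(s)\|\le1$ and $\|\theta^\star\|\le B$. In round $t$, the learner receives $x_t\sim\rho$ and draws $y_t\sim\pi_t(\cdot|x_t)$. The pair $s_t=(x_t,y_t)$ is compared with a fixed anchor of reward zero. It wins with probability $\sigma(r^\star(s_t))$, where $\sigma$ is the sigmoid. Thus the counter and the reward model are trained on the same features.

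The learner begins with a *warm start* $\mathcal D_1$, a fixed list containing every pair at least once, with independent comparison outcomes. Hence no failure below comes from an input the head has never seen. The dataset $\mathcal D_t$ adds the first $t-1$ rounds. Put
$$n=|\mathcal D_1|+T,\qquad \|f\|_t^2=\sum_{s\in\mathcal D_t}f(s)^2,$$
where the sum counts multiplicity.

**UCB Term.** Let $\mathcal L$ be the space of linear functions of $\phi$, and let $\Sigma_t=\sum_{s\in\mathcal D_t}\phi(s)\phi(s)^\top$. The UCB term is
$$w_t(s)=\max\{f(s):f\in\mathcal L,\ \|f\|_t\le1\}=\|\phi(s)\|_{\Sigma_t^\dagger}.$$

**Coin-Flip Bonus.** A *head* is a closed set $\mathcal F\subseteq\mathbb R^{\mathcal S}$ that contains $\mathcal L$ and is closed under multiplication by real scalars. An unconstrained linear output layer provides this scale invariance. The *dimension* $D$ of the head is the dimension of its linear span.

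A *label law* is a distribution with mean zero and variance one. By scale invariance, fixing the variance loses nothing. Give each entry $s^{(i)}$ of $\mathcal D_t$ an independent label $c_i$ from this law, and set
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_i\big(f(s^{(i)})-c_i\big)^2,\qquad b_t(s)=\big(\mathbb E_c\,\hat f(s)^2\big)^{1/2}.\tag{1}$$
Ties may be broken by any measurable rule. This is the CFN bonus with infinitely many fresh coins, each fitted separately. The pseudo-count is $b_t(s)^{-2}$. If $\mathcal F=\mathcal L$, then $b_t=w_t$.

**Policy and Regret.** Let $\hat r_t$ be the maximum likelihood reward over $\|\theta\|\le B$. For $\beta>0$, define
$$J(\pi,r)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r(x,y)]-\beta\,\mathbb E_{x\sim\rho}D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$
We study COPO's optimistic objective with the coin-flip bonus in place of the UCB term:
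$$\pi_t=\arg\max_\pi J\big(\pi,\ \hat r_t+h_t(b_t)\big).\tag{2}$$
Each *link* $h_t:\mathbb R_{\ge0}\to\mathbb R$ is nondecreasing and may depend on the history. COPO's exploration factor corresponds to $h_t(b)=\alpha b$. With $\pi^\star$ maximizing $J(\cdot,r^\star)$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[J(\pi^\star,r^\star)-J(\pi_t,r^\star)\big].$$

## 3 Limits of Coin-Flip Exploration

### 3.1 Theoretical Motivation

Fix $0<\Delta\le1/16$ and a unit vector $\zeta\in\mathbb R^{D-2}$. The instance $\mathcal I(\Delta,\zeta)$ has $d=B=\theta^\star=1$ and two prompts.

- The first prompt carries all the mass of $\rho$. Its two pairs $s^+$ and $s^0$ have features $\Delta$ and $0$, and $\pi_{\rm ref}$ is uniform on them.
- The second prompt occurs only in the warm start. Its $D-2$ pairs have features $\zeta_1,\dots,\zeta_{D-2}$.

The warm start contains each pair once. The head selects the better of two linear models:
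$$\mathcal F=\mathcal L\cup\mathcal U,\qquad \mathcal U=\{f:f(s^+)=0\}.$$

**Lemma 1.** *Let $\eta=\Delta/\sqrt{1+\Delta^2}$, and consider any round $t$ before which only $s^0$ has been played. Then $w_t(s^+)=\eta$ and $b_t(s^0)^2\ge1/(2t)$. In each case below, $\zeta$ can be chosen independently of $t$, with all $D$ features distinct, so that:*

*(a) for uniform $\pm1$ labels and $D\ge4$, $\hat f(s^+)=0$ for every draw;*

*(b) for Gaussian labels and $D\ge3$, $b_t(s^+)^2\le D\,\eta^{(D+2)/2}$;*

*(c) for any given label law and $D\ge8$, $b_t(s^+)^2\le10\,\eta^4$.*

The proof is in Appendix A.1. Since the features are distinct, the head can be regarded as reading only $\phi(s)$.

**Why does the larger head count worse?** The model $\mathcal U$ can imitate a linear function everywhere except at $s^+$, and it also fits all the other noise. Least squares therefore selects $\mathcal L$ only when the other labels are nearly linear or the label of $s^+$ is unusually large. Gaussian labels rely on the first event, whose probability deteriorates with $D$. Other laws can exploit the second event, but finite variance limits what they gain.

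The next lemma shows that the powers in (b) and (c) are the worst possible.

**Lemma 2.** *For every instance, every head of dimension $D$, and all $t$ and $s$:*

*(a) Gaussian labels give $b_t(s)\ge\kappa_D\,w_t(s)^{(D+2)/4}$ when $D\ge2$, where $\kappa_D>0$ depends only on $D$;*

*(b) sparse coins, equal to $\pm\sqrt n$ with probability $1/(2n)$ each and to $0$ otherwise, give $b_t(s)\ge w_t(s)^2/\sqrt e$;*

*(c) if $\mathcal F+\mathcal L=\mathcal F$, Gaussian labels give $b_t(s)\ge w_t(s)$.*

The proof is in Appendix A.2. The condition in (c) says that the head has a trainable linear skip connection. In terms of the linear count $N=w_t(s)^{-2}$, the worst-case Gaussian pseudo-count has order exactly $N^{(D+2)/4}$.

### 3.2 Regret Bounds

**Theorem 1 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix $T$, $D$, a label law and an exponent $a$ as in one of these cases:*

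*(a) uniform $\pm1$ labels, $D\ge4$ and $a=0$;*

*(b) Gaussian labels, $D\ge3$ and $a=2/(D+2)$;*

*(c) any label law, possibly depending on $T$ and $D$, with $D\ge8$ and $a=1/4$.*

*Then there are an instance with $d=B=1$ and a head of dimension $D$ such that, for all links and all $0<\beta\le T^{-a}/(32\log(8T))$,*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,T^{1-a}.$$

**Theorem 2 (Upper bounds).** *Put*
$$\gamma=\frac1{2+e^B+e^{-B}},\qquad \iota=d\log(1+n)+2\log T,\qquad \xi=2B+\frac{4\sqrt\iota}{\gamma}.$$
*In each case of Lemma 2 there is an $\alpha$, depending only on $(d,B,D,n,T)$, such that the link $h_t(b)=\alpha b$ satisfies, for every $\beta>0$,*
$$\mathbb E\,\mathrm{Regret}(T)\le \xi\sqrt{\log(1+T)}\cdot
\begin{cases}
C_D\,T^{D/(D+2)}&\text{for Gaussian labels, } D\ge2,\\
C\,D\,T^{3/4}&\text{for sparse coins},\\
C\,D\,\sqrt T&\text{for Gaussian labels with }\mathcal F+\mathcal L=\mathcal F.
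\end{cases}$$
*Here $C$ is absolute and $C_D$ depends only on $D$.*

The proofs are in Appendices A.3 and A.4. Taking $\mathcal F=\mathcal L$ in the last case shows that the exact UCB term has $\tilde O(\sqrt T)$ regret on every instance of Theorem 1. The loss is therefore caused by enlarging the head. It appears already at $D=3$, where Gaussian labels have exponent $3/5$.

## 4 Related Works

**Random-label bonuses.** Pseudo-counts originate with Bellemare et al. (2016). Lobel et al. (2023) introduce CFN and analyze tabular and linear heads. Bai et al. (2025) and X. Zhang et al. (2026) apply it to language models. Ash et al. (2022) use random-target regression to approximate elliptical bonuses, and Kveton et al. (2019) analyze perturbed rewards. Both prove guarantees for linear models.

Janz et al. (2026) show that $O(d\log T)$ persistent models suffice for linear ensemble sampling, and that $d/2$ models can incur linear regret. Hwang and Oh (2026) study smaller ensembles. The obstruction in that line of work is a shortage of random draws, whereas Theorem 1 holds with infinitely many. We know of no earlier matching regret exponents for nonlinear coin-flip bonuses.

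**Exploration with nonlinear classes.** Ishfaq et al. (2021) analyze perturbed regression over general classes under an assumed anti-concentration property. Lemmas 1 and 2 quantify the second moment available without that assumption. T. Zhang (2022) identifies insufficient optimism in Thompson sampling. Exact optimism can also explore too much in nonlinear classes (Dong et al., 2021; Foster and Rakhlin, 2023), whereas the exact linear bonus succeeds on our instances. Our sparse coins are a randomized version of measuring a confidence width by perturbing one target, as in Foster et al. (2018).

## 5 Examples

### 5.1 ReLU Networks

The head in Section 3 is designed to be extremal. We now consider the bias-free network
$$f(z)=\sum_{j=1}^k a_j\max\{0,\langle v_j,z\rangle\},\qquad a_j\in\mathbb R^m.$$
Each visit receives a uniform label in $\{\pm1\}^m$. Labels may be kept or redrawn every round. The network is trained to within $1/4$ of the infimum of the summed squared loss, and (2) uses $b_t(s)=\|\hat f(\phi(s))\|/\sqrt m$.

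**Theorem 3.** *For all $k\ge2$ and $m,T\ge1$, there is an instance with $d=2$, $B=1$ and a warm start of size $O(32^m(k+\log T))$ with the following properties. The network can represent every linear map of the features. Nevertheless, for all links and all $0<\beta\le1/(2\log(8T))$,*
$$\mathbb E\,\mathrm{Regret}(T)\ge cT,$$
*where $c>0$ is absolute. If each coin has its own one-output network, a warm start of size $O(k+\log(mT))$ suffices.*

The proof, in Appendix A.5, shows that every hidden unit is inactive on the optimal response. The construction uses features of exponentially varying norms and unbounded weights.

### 5.2 Convex Heads

A convex norm constraint can have the same effect, even when it admits every possible reward. Such a class is not scale-invariant, so the label variance now matters.

**Proposition 1.** *For $D\ge3$ and standard Gaussian labels, the conclusion of Theorem 1(b) also holds with the head replaced by a closed, convex, symmetric set of functions on $\mathcal S$ that spans $D$ dimensions and contains $\{\theta\phi:|\theta|\le1\}$.*

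The proof is in Appendix A.6.

## 6 Conclusion

Containing the linear solution does not make a coin-flip head a valid substitute for the UCB term. In our model, the best fixed label law has worst-case exponent $3/4$ once $D\ge8$, while a skip connection with Gaussian labels recovers $1/2$.

These results concern exact or nearly exact training and the objective (2), and the lower bounds require small $\beta$. They do not settle the behavior of COPO's implementation, which uses a DPO surrogate and a LeakyReLU network trained for one epoch.

## A Theoretical Proof

Fix a round $t$. Give $\mathcal V=\operatorname{span}\mathcal F$ the Euclidean norm $\|\cdot\|_t$, written $|\cdot|$ below. Let $g$ be the least-squares fit of the labels over $\mathcal V$. It has mean zero and identity covariance, and it is standard Gaussian when the labels are. By Pythagoras, $\hat f$ is a nearest point of $\mathcal F$ to $g$.

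Let $u_t(s)$ be the norm of the functional $f\mapsto f(s)$ on $\mathcal V$. Since $s$ occurs in the data, $w_t(s)\le u_t(s)\le1$. By scale invariance, a nonzero $\hat f$ is the projection of $g$ onto the line through $\hat f$. Hence $|\hat f|\le|g|$, and
$$b_t(s)\le\sqrt D\,u_t(s).\tag{3}$$

### A.1 Proof of Lemma 1

Put $q=D-2$. The pair $s^0$ has $t$ visits and every other pair has one. Use the orthonormal coordinates $(f(s^+),\sqrt t f(s^0),f')$, where $f'\in\mathbb R^q$ lists the remaining values. Write $g=(g_+,g_0,g')$. Its coordinates are independent.

The line $\mathcal L$ is spanned by the unit vector $v=(\eta,0,\sqrt{1-\eta^2}\,\zeta)$, so $w_t(s^+)=\eta$. Define
$$A=\{\langle g,v\rangle^2\ge g_0^2+|g'|^2\}.$$
Outside $A$, the unique nearest point is $(0,g_0,g')\in\mathcal U$. On $A$, the nearest point is this one or $\langle g,v\rangle v$. Thus
$$|\hat f(s^+)|\le\eta\,|\langle g,v\rangle|\,\mathbf 1_A.\tag{4}$$

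Let $R^2=g_+^2+\langle g',\zeta\rangle^2$ and $Z^2=g_0^2+|g'|^2-\langle g',\zeta\rangle^2$. As a quadratic form in $(g_+,\langle g',\zeta\rangle)$, the expression $\langle g,v\rangle^2-\langle g',\zeta\rangle^2$ has eigenvalues $\pm\eta$. Therefore
$$g_0^2\le Z^2\le\eta R^2\quad\text{on }A.\tag{5}$$
Since $\mathbb ER^2=2$,
$$t\,b_t(s^0)^2\ge\mathbb E[g_0^2\mathbf 1_{A^c}]\ge1-2\eta\ge\tfrac12.$$
We also have
$$|g'|\le|\langle g,v\rangle|\le\eta|g_+|+|\langle g',\zeta\rangle|\quad\text{on }A.\tag{6}$$

*(a)* Choose $\zeta$ near a basis vector, with $\|\zeta\|_1\le1.3$ and all features distinct. For $\pm1$ labels, (6) would give $\sqrt2\le\sqrt q\le1/16+1.3$, which is false. So $A$ is empty.

*(b)* Take any $\zeta$ giving distinct features. Here $R^2\sim\chi_2^2$ and $Z^2\sim\chi_q^2$ are independent, and $\mathbb E[R^2\mathbf 1\{R^2\ge x\}]=(x+2)e^{-x/2}$. By (4), (5) and $\langle g,v\rangle^2\le R^2$,
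$$b_t(s^+)^2\le\eta^2\,\mathbb E\Big[\Big(\frac{Z^2}\eta+2\Big)e^{-Z^2/(2\eta)}\Big]
=\eta^2\Big(\frac q{1+\eta}+2\Big)\Big(1+\frac1\eta\Big)^{-q/2}\le D\,\eta^{(D+2)/2}.$$

*(c)* Let $X=|\langle g',\zeta\rangle|/|g'|$, with $X=0$ when $g'=0$. By (6), $(1-X)|\langle g,v\rangle|\le\eta|g_+|$ on $A$. Since $g_+$ is independent of $g'$, (4) gives
$$b_t(s^+)^2\le\eta^4\,\mathbb E(1-X)^{-2}.$$
The last expectation does not depend on $t$. We average it over a uniformly random unit vector $\zeta$.

Given $g'\ne0$, the variable $X$ is distributed as $|G_1|/\|G\|$ for a standard Gaussian $G\in\mathbb R^q$. This ratio decreases when coordinates are added, so it suffices to consider $q=6$. Then $X$ has density $\frac{16}{3\pi}(1-x^2)^{3/2}$ on $[0,1]$, and the average is at most
$$\frac{16}{3\pi}\int_0^1\frac{(1+x)^{3/2}}{\sqrt{1-x}}\,dx\le\frac{64\sqrt2}{3\pi}<10.$$
Hence $\mathbb E(1-X)^{-2}\le10$ for a set of $\zeta$ of positive measure. Almost every such $\zeta$ gives distinct features. ∎

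### A.2 Proof of Lemma 2

Write $w=w_t(s)$ and $u=u_t(s)$. We may assume $w>0$.

*(a)* Write $f(s)=u\langle e_s,f\rangle$ with $|e_s|=1$. There is a unit vector $v\in\mathcal L$ with $\langle e_s,v\rangle=\eta:=w/u$. Consider
$$E=\{\lambda v+\tau e_s+z:\ \lambda,\tau\in[1,2],\ |z|^2\le\eta\}.$$
Suppose $g=\lambda v+\tau e_s+z\in E$, and put $\delta=\hat f-\lambda v$. Since $\lambda v\in\mathcal F$, we have $|g-\hat f|\le|g-\lambda v|$. Expanding the squares gives
$$2\tau\langle e_s,\delta\rangle\ge|\delta|^2-2|z||\delta|\ge-|z|^2\ge-\eta.$$
Thus $\langle e_s,\hat f\rangle\ge\eta/2$, that is, $\hat f(s)\ge w/2$.

The set $E$ contains the product of a parallelogram of area $\sqrt{1-\eta^2}$ with an orthogonal $(D-2)$-dimensional ball of radius $\sqrt\eta$. It also contains a $D$-dimensional ball of radius $\sqrt\eta$. Since $\max\{\sqrt{1-\eta^2},\eta\}\ge1/\sqrt2$, its volume is at least a $D$-dependent constant times $\eta^{(D-2)/2}$.

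Moreover, $E$ lies in the ball of radius $5$, where the Gaussian density is bounded below. So $\mathbb P(g\in E)\ge4\kappa_D^2\,\eta^{(D-2)/2}$ for some $\kappa_D>0$. As $\eta\ge w$,
$$b_t(s)\ge\kappa_D\,w\,\eta^{(D-2)/4}\ge\kappa_D\,w^{(D+2)/4}.$$

*(b)* Fix one occurrence of $s$ in the data. With probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$, its label $c$ is the only nonzero one. The loss is then $n-2cf(s)+|f|^2$.

On the line through a unit vector $f\in\mathcal F$, the minimum is $n-nf(s)^2$, attained at $cf(s)f$. The minimizing line therefore maximizes $f(s)^2$, and this maximum is at least $w^2$. Hence $|\hat f(s)|\ge\sqrt n\,w^2$ on this event, and $b_t(s)^2\ge w^4/e$.

*(c)* Decompose $g=g_{\mathcal L}+g_\perp$ along $\mathcal L$ and its orthogonal complement. The two parts are independent. By assumption, $\mathcal F=\mathcal L+(\mathcal F\cap\mathcal L^\perp)$. Hence $\hat f=g_{\mathcal L}+P$, where $P$ is a nearest point of $\mathcal F\cap\mathcal L^\perp$ to $g_\perp$.

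Nearest points to a closed set are unique almost everywhere, because the distance function is differentiable almost everywhere. So $P$ is almost surely a function of $g_\perp$. The cross term vanishes, and $b_t(s)^2\ge\mathbb E\,g_{\mathcal L}(s)^2=w^2$. ∎

### A.3 Proof of Theorem 1

We first isolate the step from a reversed ordering of bonuses to regret.

**Lemma 3.** *Suppose $\rho$ is concentrated on one prompt with two pairs $s^+,s^0$, where $r^\star(s^+)=\Delta>0$, $\phi(s^0)=0$ and $\pi_{\rm ref}$ is uniform. Let $\mathcal E$ be an event determined by the warm-start outcomes and the counter's labels. Suppose that on $\mathcal E$, in every round $t\le T$ before which only $s^0$ was played,*
$$\hat r_t(s^+)\le-\Delta/2\qquad\text{and}\qquad b_t(s^+)\le b_t(s^0).$$
*If $\beta\le\Delta/(2\log(8T))$, then $\mathbb E\,\mathrm{Regret}(T)\ge\mathbb P(\mathcal E)\,\Delta T/4$ for all links.*

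*Proof.* The maximizer in (2) is proportional to $\pi_{\rm ref}\exp((\hat r_t+h_t(b_t))/\beta)$. In the rounds described, monotonicity of $h_t$ gives
$$\pi_t(s^+)\le e^{-\Delta/(2\beta)}\le\frac1{8T}.$$
Given $\mathcal E$, all $T$ rounds therefore play $s^0$ with probability at least $7/8$.

In each such round $J(\pi_t,r^\star)\le\Delta/8$. The policy that always plays $s^+$ has value $\Delta-\beta\log2\ge5\Delta/6$. So each of these rounds costs at least $\Delta/2$. Regret is always nonnegative, and the claim follows. ∎

Now take $\mathcal I(\Delta,\zeta)$ with $\Delta=T^{-a}/16$ and $\zeta$ from Lemma 1. In the three cases, $b_t(s^+)^2$ is at most
$$0,\qquad \frac{D\,4^{-(D+2)}}T,\qquad \frac{10\cdot16^{-4}}T,$$
respectively. Each is at most $1/(2T)\le b_t(s^0)^2$.

Visits to $s^0$ do not change the maximum likelihood estimate. It remains to show that the warm start gives $\hat\theta\le-1/2$ with probability bounded below by an absolute constant.

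Let $\phi_i$ and $o_i\in\{0,1\}$ be the warm-start features and outcomes, so that $\sum_i\phi_i^2\in[1,2]$. The score
$$S(\theta)=\sum_i\phi_i\big(o_i-\sigma(\theta\phi_i)\big)$$
is strictly decreasing. Hence $\hat\theta\le-1/2$ on the event $\mathcal E=\{S(-1/2)\le0\}$.

Under the parameter $-1$, the variable $S(-1/2)$ has variance at most $1/2$. Its mean is at most $-1/12$, because $\sigma'>1/6$ on $[-1,1]$. Cantelli's inequality gives $\mathbb P_{-1}(\mathcal E)\ge1/73$.

The likelihood ratio $d\mathbb P_{-1}/d\mathbb P_{1}$ has second moment
$$\prod_i(2\cosh\phi_i-1)\le e^{2\sum_i\phi_i^2}\le e^4$$
under $\mathbb P_1$. By Cauchy–Schwarz, $\mathbb P_1(\mathcal E)\ge e^{-4}/73^2$. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 2

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\psi_i\in\mathbb R^N$ be predictable vectors with $\|\psi_i\|\le1$, and let $\Lambda_t=I+\sum_{i<t}\psi_i\psi_i^\top$.

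- For conditionally $1$-sub-Gaussian noise $\epsilon_i$, with probability at least $1-\delta$, all $t$ satisfy $\|\sum_{i<t}\epsilon_i\psi_i\|^2_{\Lambda_t^{-1}}\le\log\det\Lambda_t+2\log(1/\delta)$.
- Deterministically, $\sum_{t\le T}\|\psi_t\|^2_{\Lambda_t^{-1}}\le2N\log(1+T)$.

**Confidence.** Let $S_t$ be the score of $\mathcal D_t$ at $\theta^\star$. By the first result, with probability at least $1-1/T$ we have $\|S_t\|^2_{(I+\Sigma_t)^{-1}}\le\iota$ for all $t\le T$. Call this event $\mathcal G$.

The negative log-likelihood has Hessian at least $\gamma\Sigma_t$ on the parameter ball. With $x=\|\hat\theta_t-\theta^\star\|_{\Sigma_t}$, optimality of $\hat\theta_t$ gives, on $\mathcal G$,
$$\tfrac\gamma2x^2\le\langle S_t,\hat\theta_t-\theta^\star\rangle\le\sqrt\iota\,(x+2B).$$
Hence $x\le\xi$, and $|\hat r_t-r^\star|\le\xi w_t$ pointwise.

**Sum of bonuses.** Let $\psi(s)\in\mathbb R^D$ list the values at $s$ of a basis of $\mathcal V$ that is orthonormal on the warm start. Then $\|\psi(s)\|=u_1(s)\le1$, and $u_t(s)=\|\psi(s)\|_{\Lambda_t^{-1}}$ for $\psi_i=\psi(s_i)$. By (3), the second result and Cauchy–Schwarz,
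$$\sum_{t=1}^Tb_t(s_t)\le D\sqrt{2T\log(1+T)}.\tag{7}$$

**Approximate optimism.** Each case of Lemma 2 has the form $b_t\ge\kappa w_t^p$ with $p\ge1$. Set
$$\varepsilon=T^{-1/(2p)},\qquad \alpha=\xi\varepsilon^{1-p}/\kappa.$$
Since $w\le\varepsilon+\varepsilon^{1-p}w^p$ for all $w\ge0$, we have $|\hat r_t-r^\star|\le\xi\varepsilon+\alpha b_t$ on $\mathcal G$. By (2),
$$J(\pi^\star,r^\star)\le J(\pi_t,\hat r_t+\alpha b_t)+\xi\varepsilon\le J(\pi_t,r^\star)+2\xi\varepsilon+2\alpha\,\mathbb E_{\rho,\pi_t}b_t.$$
Outside $\mathcal G$, the bound $|\hat r_t-r^\star|\le2B$ shows in the same way that round $t$ costs at most $4B+\alpha\mathbb E_{\rho,\pi_t}b_t$.

Taking expectations and using (7),
$$\mathbb E\,\mathrm{Regret}(T)\le4B+2\xi\Big(1+\frac D\kappa\sqrt{2\log(1+T)}\Big)T^{1-1/(2p)}.$$
The values $p=(D+2)/4$, $p=2$ and $p=1$ give the three bounds. ∎

### A.5 Proof of Theorem 3

Let $K=\lceil8\cdot32^m(k+\log(2T))\rceil$ and $L=2K+2$. Let $M$ be sufficiently large in terms of $(L,m,k)$. The constants in $O(1/M)$ below depend only on these three numbers. Define
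$$z_i=\mu M^i(1,i),\qquad 1\le i\le L,$$
where $\mu>0$ is chosen so that $\|z_L\|=1$.

Use the prompt of Lemma 3 with $\phi(s^+)=\theta^\star=z_L$, so that $\Delta=1$. Pairs with features $z_1,\dots,z_{L-1}$ occur only in the warm start. The warm start contains $s^0$ once, and contains $z_i$ with multiplicity $N_i=3$ for $i\le L-2$ and $N_i=1$ otherwise. All features lie in the nonnegative quadrant, so two hidden units represent any linear map.

With probability $\sigma(-1)>1/4$, the pair $s^+$ loses its warm-start comparison. Up to a constant, the negative log-likelihood is then $\log(1+e^{\langle\theta,z_L\rangle})+O(1/M)$, uniformly on the unit ball. Hence $\hat r_t(s^+)\le-1/2$ while only $s^0$ is played.

Since $f(0)=0$, visits to $s^0$ do not affect the training problem. Write $f_i=f(z_i)$, and let $\bar c_i$ be the mean label at $z_i$. The improvement in loss over the zero network is
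$$G(f)=\sum_{i=1}^LN_i\big(2\langle\bar c_i,f_i\rangle-\|f_i\|^2\big),$$
and its $i$-th term is at most $N_im$. By homogeneity, $f_i=M^iF(i)$, where
$$F(x)=\sum_{j=1}^k a_j\max\{0,\ell_j(x)\}$$
and the $\ell_j$ are arbitrary affine functions.

**Step 1: the optimum is large.** Split $\{1,\dots,L-2\}$ into $K$ consecutive blocks of size two. Call a block *good* if its six label vectors coincide. Blocks are good independently with probability $32^{-m}$. By a Chernoff bound, at least $k$ are good with probability at least $1-1/(2T)$. Assume this event.

For each of $k$ good blocks $\{i,i+1\}$, use one unit whose output vector is the common label and whose affine function satisfies $\ell(i)=M^{-i}$ and $\ell(i+1)=M^{-i-1}$. This unit fits its block exactly, vanishes at later indices, and contributes $O(1/M)$ to each earlier $f_{i'}$. So $\sup G\ge6km-O(1/M)$.

The trained network $f$ therefore has $G(f)\ge6km-1/2$. In particular $G(f)\ge0$, and Cauchy–Schwarz gives $\|f_i\|\le\sqrt{12Lm}$ for all $i$.

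**Step 2: every unit is occupied.** Let $\varepsilon=1/(24L\sqrt m)$. Call $i\le L-2$ *large* if $\|f_i\|\ge\varepsilon$. The other indices $i\le L-2$ contribute at most $1/4$ to $G$ in total. With fewer than $2k$ large indices, we would have
$$G(f)\le3m(2k-1)+2m+\tfrac14\le6km-\tfrac34.$$
So there are at least $2k$ large indices.

Let $\nabla_i=F(i)-2F(i+1)+F(i+2)$. Since $M^i\nabla_i=f_i+O(1/M)$, we have $\nabla_i\ne0$ at every large index. Unit $j$ contributes to $\nabla_i$ only if $\ell_j$ changes sign in $(i,i+2)$. This can hold for at most two values of $i$, which are then consecutive.

Consequently each unit $j$ contributes to exactly two large indices $i_j,i_j+1$, and no other unit contributes to them. Its root lies in $(i_j+1,i_j+2)$, and $i_j\le L-3$.

**Step 3: every unit is inactive at $s^+$.** The change of slope produced by unit $j$ is
$$\delta_j=|\ell_j'|\,a_j=\nabla_{i_j}+\nabla_{i_j+1},\qquad\text{so}\qquad M^{i_j}\delta_j=f_{i_j}+O(1/M).$$
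All roots lie to the left of $L-1$. Hence the units active on $[L-1,L]$ are exactly those with increasing $\ell_j$, and
$$F(L)-F(L-1)=\sum_{j:\,\ell_j'>0}\delta_j.$$
Suppose the sum is nonempty, and let $i$ be the smallest $i_j$ in it. Multiply both sides by $M^i$. The left side becomes $O(1/M)$. Since the $i_j$ are distinct, the right side becomes $f_i+O(1/M)$. This contradicts $\|f_i\|\ge\varepsilon$ for large $M$.

Thus $f(z_L)=0$ and $b_t(s^+)=0$. By a union bound, the event of Step 1 holds in all $T$ rounds with probability at least $1/2$, whether labels are kept or redrawn. It is independent of the comparison outcomes, so Lemma 3 applies with $\mathbb P(\mathcal E)\ge1/8$.

For $m$ separate networks, apply Steps 1–3 to each one-output network with $K=\lceil256(k+\log(2mT))\rceil$, and extend the union bound over the networks. ∎

### A.6 Proof of Proposition 1

Let $\Delta=T^{-2/(D+2)}/16$ and $q=D-2$. Modify $\mathcal I(\Delta,\zeta)$ by giving the $q$ warm-start-only pairs feature zero. Write $f'$ for the values of $f$ on them, and take
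$$\mathcal F=\Big\{f:\ \frac{|f(s^+)|}{\Delta}+\frac{\|f'\|}{\sqrt\Delta}\le1\Big\}.$$
This set contains $\theta\phi$ for $|\theta|\le1$. The value $f(s^0)$ is unconstrained, so $b_t(s^0)^2=1/t$ while only $s^0$ is played.

Let $\mu\ge0$ be the Lagrange multiplier for minimizing $\frac12|f-g|^2$ over $\mathcal F$. Then
$$|\hat f(s^+)|=(|g_+|-\mu/\Delta)_+,\qquad \|\hat f'\|=(\|g'\|-\mu/\sqrt\Delta)_+.$$
If $\hat f(s^+)\ne0$, then $\mu<\Delta|g_+|$. Together with $\|\hat f'\|\le\sqrt\Delta$, this gives $\|g'\|^2\le2\Delta(1+g_+^2)$. The probability of that event is at most
$$\mathbb E\exp\Big(\frac{1+g_+^2}4-\frac{\|g'\|^2}{8\Delta}\Big)=\sqrt2\,e^{1/4}\Big(1+\frac1{4\Delta}\Big)^{-q/2}\le2(4\Delta)^{q/2}.$$
Since $|\hat f(s^+)|\le\Delta$,
$$b_t(s^+)^2\le2\Delta^2(4\Delta)^{q/2}\le(4\Delta)^{(D+2)/2}\le1/T\le b_t(s^0)^2.$$
Finally, $s^+$ loses its warm-start comparison with probability $\sigma(-\Delta)>1/4$, and then $\hat\theta=-1$. Lemma 3 gives the claim. ∎
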